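# Exponential lower bounds for straight-step path-following methods for $P_*(\kappa)$-weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** $P_*(\kappa)$-weighted linear complementarity problem; interior-point method; full-Newton step; lower bound; optimal partition; error bound

**Abstract.** We prove lower bounds for feasible methods that follow the central path of a $P_*(\kappa)$-weighted linear complementarity problem by line segments. For every $p$, we give a monotone problem with $p$ unit weights, two zero weights, integer data of magnitude $O(p)$, a perfectly centered starting point and a unique, strictly complementary solution. Any method whose segments stay in a wide neighborhood of fixed width needs $\Omega(\min\{2^p,\log(1/\varepsilon)\})$ steps to reach accuracy $\varepsilon$. A standard test for the optimal partition also needs $\Omega(2^p)$ steps to become reliable. The base 2 is exact. For integer data with $p$ positive weights, the full-Newton step algorithm of Chi, Gan, Gao and Chen identifies the partition within $2^p$ times a polynomial in the input length, $\kappa$ and a measure $\Gamma$ of the starting point. By contrast, the distance to the solution set satisfies a square-root error bound whose constant has polynomial bit length for all weights. We also reduce the leading factor in the iteration bound of this algorithm to $1+(1+\kappa)\Gamma$. Linear growth in $\Gamma$ is unavoidable for straight-step methods that keep each product $x_is_i$ below a fixed multiple of its initial value.

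## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\in\mathbb R^n_+$. The weighted linear complementarity problem (WLCP) of Potra [1] asks for a pair $z=(x,s)$ with

$$s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0, \tag{1}$$

where the product is taken componentwise. The choice $\omega=0$ gives the linear complementarity problem (LCP). In Fisher markets [1], and in linear programming with weighted centering [2], the weights are *mixed*: some are zero and others are positive.

We write $\mathcal F$ for the set of nonnegative pairs with $s=Mx+q$, $\mathcal F^0$ for its positive members, and $\mathcal F^*$ for the solution set. Our standing assumptions are that $\mathcal F^0\ne\emptyset$ and that $M$ is a $P_*(\kappa)$-matrix [3] for some $\kappa\ge0$. The latter condition can be written as

$$\|u(Mu)\|_1\le(2+4\kappa)\sum_i\max\{u_i(Mu)_i,0\}\qquad\text{for all }u\in\mathbb R^n. \tag{2}$$

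The case $\kappa=0$ is called monotone. Under these assumptions $\mathcal F^*\neq\emptyset$ [4].

Interior-point methods (IPMs) for (1) were introduced by Potra [1,4]. Asadi et al. [5] gave a full-Newton step method for the monotone case. Chi, Gan, Gao and Chen [6] treated $P_*(\kappa)$-matrices with zero, positive and mixed weights, using the direction of Darvay et al. [7]. Each of these iteration bounds is the product of a term of order $\log(1/\varepsilon)$ and a factor that depends on the starting point. For LCP, Ma et al. [8] recently improved the dependence on $\kappa$, which is not our subject here.

When $\omega=0$, the term $\log(1/\varepsilon)$ can be replaced by the input length. Illés et al. [9] identified the optimal partition after polynomially many iterations and rounded to an exact solution. Ye and Anstreicher [10] proved quadratic convergence for monotone LCP with a strictly complementary solution. Monteiro and Wright [11] showed that first-order methods lose superlinear convergence without strict complementarity.

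Lower bounds are mainly known for linear optimization. Allamigeon et al. [12] constructed central paths that require exponentially many line segments; see also [13]. These examples necessarily have exponential input length. Deza et al. [14] bent the central path with exponentially many repeated constraints, which act as weights. In semidefinite optimization, repeated squaring produces doubly exponential quantities, as in Khachiyan's example [15]. Such quantities also appear in bounds for identifying the optimal partition [16].

This paper asks how far the two factors in the bound of [6] can be improved. The results are as follows.

1. **Accuracy.** There is a small-integer, monotone, strictly complementary problem with $p$ positive and two zero weights on which straight steps inside a fixed wide neighborhood need $\Omega(\min\{2^p,\log(1/\varepsilon)\})$ iterations (Theorem 1). Thus, for such methods, $\log(1/\varepsilon)$ cannot be replaced by a polynomial in the input length. An exponential bound also holds for linear programming with weighted centering (Corollary 2).
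2. **Sharpness.** For integer data, the algorithm of [6] identifies the optimal partition after $2^p$ iterations, up to a factor polynomial in the input length, $\kappa$ and the quantity $\Gamma$ in (3). Under strict complementarity, one further segment reaches a solution (Corollary 1). The distance to $\mathcal F^*$ is controlled without any factor $2^p$ (Theorem 5).
3. **Starting point.** The leading factor can be lowered to $1+(1+\kappa)\Gamma$ (Theorem 3). On a monotone problem, $\Omega(\Gamma)$ straight steps are necessary if no product $x_is_i$ exceeds a fixed multiple of its initial value (Theorem 2).

To our knowledge, Theorem 1 is the first exponential bound on the number of segments that combines monotonicity, strict complementarity, a centered start and polynomial input length. Our lower bounds do not cover infeasible methods or curved steps.

Section 2 describes the methods under study, and Section 3 gives the two main examples. Section 4 analyzes the algorithm of [6]. Section 5 treats the optimal partition, and Section 6 concludes.

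Operations on vectors are componentwise, and $e$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean, and $\log$ has base 2. We put $J_0=\{i:\omega_i=0\}$, $J_+=\{i:\omega_i>0\}$ and $p=|J_+|$. The *residual* of $z\in\mathcal F$ is $r(z)=\|xs-\omega\|_\infty$. An *$\varepsilon$-solution* is a point of $\mathcal F$ with $\|xs-\omega\|\le\varepsilon$.

## 2. Path-following methods for $P_*(\kappa)$-WLCP

### 2.1. The central path and the full-Newton step

As in [6], take $(x^0,s^0)\in\mathcal F^0$ with $c:=x^0s^0>\omega$. The central path consists of the points of $\mathcal F^0$ with

$$xs=\omega(t):=(1-t)\omega+tc,\qquad 0<t\le1.$$

We measure the starting point by

$$\mu=\min c,\qquad \rho=\frac{\max c}{\min c},\qquad \Gamma=\frac1{\sqrt\mu}\left\|\frac{c-\omega}{\sqrt c}\right\|. \tag{3}$$

Note that $\Gamma^2\le e^Tc/\mu\le n\rho$, and that $\Gamma\ge1$ if $J_0\ne\emptyset$.

For a target $w>0$, put $v=\sqrt{xs/w}$. When $v>e/2$, the direction of [6] is the unique solution of

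$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\frac{2wv^2(e-v)}{2v-e}. \tag{4}$$

> **Algorithm 1** (Chi et al. [6]). Given $\varepsilon>0$ and $\theta\in(0,1)$, start from $(x^0,s^0)$ with $t=1$. While $\|xs-\omega\|>\varepsilon$:
> 1. solve (4) with $w=\omega(t)$;
> 2. replace $(x,s)$ by $(x+\Delta x,s+\Delta s)$;
> 3. replace $t$ by $(1-\theta)t$.

Let $\hat\omega_i=\omega_i$ on $J_+$ and $\hat\omega_i=\mu$ on $J_0$. The bound in [6] is expressed through $\kappa'$ and $\beta$, where

$$1+4\kappa'=(1+4\kappa)\frac{\max c}{\min\hat\omega},\qquad \beta=\left\|\frac{c-\omega}{\hat\omega}\right\|.$$

**Table 1.** Factors multiplying the logarithmic term.

| Source | Factor | Order on the problem of Theorem 2 |
|---|---|---|
| Chi et al. [6] | $1+(1+\kappa')\beta$ | $16^n$ |
| Potra [4] | $(1+\kappa)(e^Tc/n+\lVert c-\omega\rVert)/\mu$ | $4^n$ |
| Theorem 3 | $1+(1+\kappa)\Gamma$ | $2^n$ |

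Theorem 2 shows that $\Omega(2^n)$ steps are needed on that problem.

### 2.2. The wide neighborhood and the optimal partition

For $0<\gamma\le1$, define

$$\mathcal N(\gamma)=\{z\in\mathcal F:\ x_is_i\ge\gamma\,r(z)\text{ for all }i\in J_0\}.$$

A *$\gamma$-path* is a sequence $z^0,z^1,\dots$ such that every segment $[z^k,z^{k+1}]$ lies in $\mathcal N(\gamma)$. As in [12], directions and step lengths are unrestricted.

This neighborhood contains the usual ones. Suppose that $\|xs-\omega(t)\|_\infty\le a\mu t$ with $a<1$, as in [1,4,5]. Then $x_is_i\ge(1-a)\mu t$ and $r(z)\le(1+a)t\max c$, so

$$z\in\mathcal N\left(\frac{1-a}{(1+a)\rho}\right). \tag{5}$$

In the neighborhood of [6], one has $v>e/2$ and $\|(v-v^2)/(2v-e)\|\le t/\sqrt8$. Hence $|v_i-1|\le t/\sqrt2$ and $|v_i^2-1|\le2t$. Such points lie in $\mathcal N(1/(12\rho))$ and satisfy $xs\le3c$.

The following estimates are of a standard type; compare [3,4,9]. Put $\nu=(3+4\kappa)n$.

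**Lemma 1.** *For $z,z'\in\mathcal F$,*

$$x^Ts'+s^Tx'\le(3+4\kappa)(x^Ts+x'^Ts'). \tag{6}$$

*If $z^*\in\mathcal F^*$, $r=r(z)$ and $\pi=(x-x^*)(s-s^*)$, then:*

*(a) $|\pi_i|\le\nu r$ for all $i$;*

*(b) $x_is_i^*+s_ix_i^*\le\nu r$ for $i\in J_0$;*

*(c) for $i\in J_+$, both $|x_i/x_i^*-1|$ and $|s_i/s_i^*-1|$ are at most $\nu r/\omega_i+\sqrt{\nu r/\omega_i}$, and $\pi_i\le r^2/\omega_i$.*

**Proof.** If $x_i-x_i'$ and $s_i-s_i'$ have the same sign, their product is at most $|x_is_i-x_i's_i'|$. Thus (2) gives

$$\|(x-x')(s-s')\|_1\le(2+4\kappa)\|xs-x's'\|_1.$$

Together with the identity $xs'+sx'=xs+x's'-(x-x')(s-s')$, this proves (6), (a) and (b).

For (c), put $a=x_i/x_i^*-1$ and $b=s_i/s_i^*-1$. Then $\omega_iab=\pi_i$ and $\omega_i(a+b)=x_is_i-\omega_i-\pi_i$. Both have modulus at most $\nu r$, and $|a|,|b|\le|a+b|+\sqrt{|ab|}$. If $ab>0$, then $|a|,|b|\le|(1+a)(1+b)-1|\le r/\omega_i$, which gives the last claim. □

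Let $B$ be the set of $i\in J_0$ with $x_i>0$ in some solution. Define $N$ in the same way using $s_i$. By Lemma 1 with $r=0$, these sets are disjoint, and all solutions agree on the coordinates indexed by $J_+$.

Hence $\mathcal F^*$ is obtained from $\mathcal F$ by fixing those coordinates and setting $x_i=0$ on $J_0\setminus B$ and $s_i=0$ on $J_0\setminus N$. By (6), it is a polytope. We call $(B,N)$ the *optimal partition*, and call the problem *strictly complementary* if $B\cup N=J_0$.

For $i\in B\cup N$, let $\sigma_i=\max_{\mathcal F^*}(x_i+s_i)$. Let $\sigma$ be the minimum of $1$ and these numbers. Lemma 1(b) gives

$$s_i\le\frac{\nu r(z)}{\sigma_i}\quad(i\in B),\qquad x_i\le\frac{\nu r(z)}{\sigma_i}\quad(i\in N). \tag{7}$$

Following the threshold approach of Facchinei et al. [17], we say that $z$ *reveals the partition* if

$$B=\{i\in J_0:x_i>r(z)^{1/4}\},\qquad N=\{i\in J_0:s_i>r(z)^{1/4}\}.$$

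## 3. Lower bounds

In this section $M$ is Murty's matrix [18],

$$M=\begin{pmatrix}1&&&\\2&1&&\\\vdots&\ddots&\ddots&\\2&\cdots&2&1\end{pmatrix}.$$

It is monotone because $M+M^T=2ee^T$. The equation $s=Mx+q$ is equivalent to

$$s_1-x_1=q_1,\qquad s_{i+1}-x_{i+1}=x_i+s_i+q_{i+1}-q_i\quad(1\le i<n). \tag{8}$$

### 3.1. Mixed weights

The first lemma holds for any WLCP. It expresses the fact that a line segment cannot stay near a parabola over many scales.

**Lemma 2.** *Let $0<\underline r<\bar r$ and $Q\ge1$. Suppose that two affine functions $a,b$ satisfy*

$$r(z)/Q\le a(z)\le r(z),\qquad \sqrt{r(z)/Q}\le b(z)\le\sqrt{r(z)}$$

*at every $z\in\mathcal N(\gamma)$ with $r(z)\in[\underline r,\bar r]$. Then every $\gamma$-path with $r(z^0)\ge\bar r$ satisfies $r(z^k)\ge\bar r(2Q)^{-4k}$ whenever the right-hand side exceeds $\underline r$.*

**Proof.** Let $r_k$ be the point of $[\underline r,\bar r]$ nearest to $r(z^k)$. Suppose that $r_{k+1}<r_k$. By continuity, $[z^k,z^{k+1}]$ contains a subsegment $[z,z']$ with $r(z)=r_k$ and $r(z')=r_{k+1}$, on which the residual stays between these values.

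Put $\lambda=\sqrt{r_{k+1}/r_k}$ and $z''=\lambda z+(1-\lambda)z'$. Then

$$a(z'')\ge\frac{\sqrt{r_kr_{k+1}}}{Q},\qquad b(z'')\le2\sqrt{r_{k+1}}.$$

Since $a(z'')\le Qb(z'')^2$, we get $r_k/r_{k+1}\le16Q^4$. Therefore $r_k\ge\bar r(2Q)^{-4k}$ for all $k$. Finally, $r(z^k)\ge r_k$ whenever $r_k>\underline r$. □

For $p\ge1$, consider the problem

$$n=p+2,\qquad q_i=6-2i,\qquad \omega=(0,1,\dots,1,0)^T. \tag{9}$$

The point $(x^0,s^0)=(e,5e)$ is strictly feasible. It has $c=5e>\omega$, $\rho=1$ and $\Gamma\le\sqrt n$.

**Lemma 3.** *Problem (9) has a unique solution, with*

$$x_1^*=x_n^*=0,\qquad s_1^*=4,\qquad 0<s_n^*\le4\cdot2^{-2^p}.$$

*If $z\in\mathcal N(\gamma)$ and $2^{-2^p}\le r:=r(z)\le\gamma/400$, then*

$$\frac{\gamma r}5\le x_1\le\frac r4,\qquad \frac12<\frac{x_n}{s_n}<2,\qquad \frac{\gamma r}2\le x_n^2,\ s_n^2\le2r. \tag{10}$$

**Proof.** Put $y_i=(x_i+s_i)/2-1$. By (8), $s_1=x_1+4$ and $s_{i+1}-x_{i+1}=2y_i$. Every feasible point therefore satisfies

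$$y_1=1+x_1,\qquad 1+y_i=\sqrt{x_is_i+y_{i-1}^2}\quad(i\ge2). \tag{11}$$

A nonnegative pair is determined by its product and its difference. Hence the solution is determined one index at a time. It has $x_1^*=0$ and $y_1^*=1$, and

$$0<y_i^*=\sqrt{1+(y_{i-1}^*)^2}-1\le\tfrac12(y_{i-1}^*)^2\qquad(2\le i\le p+1).$$

Thus $0<y^*_{p+1}\le2\cdot2^{-2^p}$. This forces $x_n^*=0$ and $s_n^*=2y^*_{p+1}$.

Now let $z$ be as in the statement. The first part of (10) follows from $\gamma r\le x_1(x_1+4)\le r$.

We show by induction that $d_i:=|y_i-y_i^*|\le2r$ for $i\le p+1$. First, $d_1\le r/4$. For $2\le i\le p+1$, (11) gives

$$d_i\,(2+y_i+y_i^*)\le r+d_{i-1}(2y_{i-1}^*+d_{i-1}).$$

The factor on the left is at least $1+\sqrt{1-r}\ge1.9$. The last term on the right is at most $2.5r$. For $i=2$ this uses $d_1\le r/4$, and for $i\ge3$ it uses $y^*_{i-1}\le1/2$ and $d_{i-1}\le2r$. Hence $d_i\le2r$.

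It follows that

$$|s_n-x_n|=2|y_{p+1}|\le8r\le0.4\sqrt{\gamma r}\le0.4\max\{x_n,s_n\}.$$

This bounds the ratio in (10). The remaining inequalities follow from $\gamma r\le x_ns_n\le r$. □

So the last pair behaves like a degenerate pair in the sense of [9,11] over exponentially many binary scales, although the solution is strictly complementary.

**Theorem 1.** *Consider any $\gamma$-path for problem (9) with $r(z^0)\ge\gamma/400$, for example one starting at $(e,5e)$.*

*(a) If $z^k$ is an $\varepsilon$-solution, then*

$$k\ge\frac{\min\{2^p,\log(1/\varepsilon)\}}{4\log(8/\gamma)}-1.$$

*(b) If $k<2^p/(4\log(8/\gamma))-1$, then either $r(z^k)>\gamma/400$ or $z^k$ does not reveal the partition.*

**Proof.** If $2^{-2^p}\ge\gamma/400$, both statements are trivial. Otherwise apply Lemma 2 with

$$\underline r=2^{-2^p},\qquad \bar r=\gamma/400,\qquad a=4x_1,\qquad b=x_n/\sqrt2,\qquad Q=4/\gamma.$$

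Its hypothesis holds by (10). Since $\bar r\ge(\gamma/8)^4$, we obtain

$$r(z^k)\ge(\gamma/8)^{4k+4}\qquad\text{whenever }(\gamma/8)^{4k+4}>2^{-2^p}.$$

This proves (a). In (b) we have $r:=r(z^k)>2^{-2^p}$. If also $r\le\gamma/400$, then (10) gives $s_n\le\sqrt{2r}<r^{1/4}$, although $n\in N$. □

For $n=50$ and $\gamma=1/12$, the threshold in (b) exceeds $10^{13}$. The bound remains exponential if $\log(1/\gamma)$ is polynomial in $n$.

Comparing $x_i$ with $s_i$ does no better than the threshold test. Replacing $(x_n,s_n)$ by $(2x_n,s_n/2)$ preserves monotonicity and all products. In the rescaled problem, the points covered by (10) have $x_n>2s_n$, while $x_n^*=0<s_n^*$.

### 3.2. An uncentered starting point

The next example uses the folding mechanism of Murty's pivoting example [18]. It is a weighted counterpart of the constructions in [14], without their logarithmic losses. It assumes only an upper bound on the products.

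**Theorem 2.** *Let $n\ge3$, $\omega=e$ and $q_i=2^{n-i+1}-2^n$. Start from $x_1^0=2^{n-1}$ and $x_i^0=2^{i-n}$ for $i\ge2$. Then $c>\omega$ and $\Gamma=\Theta(2^n)$. Let $0<\gamma\le1$ and $\varepsilon\le1$. Every polygonal curve in*

$$\{z\in\mathcal F:xs\le c/\gamma\}$$

*from the starting point to an $\varepsilon$-solution has at least $\sqrt\gamma\,\Gamma/9$ segments.*

**Proof.** Put $R_i=2^{n-i+1}$. We have $c_1=4^{n-1}$. For $i\ge2$, we have $R_i\le s_i^0\le R_i+3x_i^0$, so $2\le c_i\le5$. Thus $\Gamma=\Theta(2^n)$ and $\Gamma^2\le e^Tc/2\le4^{n-1}$.

Let $u_i=s_i-x_i$ and $D=2\sqrt{5/\gamma}$. By (8), $u_2=2x_1-R_2$ and

$$u_{i+1}=\sqrt{u_i^2+4x_is_i}-R_{i+1}.$$

Along the curve, therefore,

$$|u_i|-R_{i+1}\le u_{i+1}\le|u_i|-R_{i+1}+D\qquad(2\le i<n). \tag{12}$$

We claim that if $i\ge2$ and $R_i>D$, then the curve has $2^{i-2}+1$ successive points at which $u_i$ is alternately at least $R_i-D$ and at most $-(R_i-D)$.

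For $i=2$, take the two endpoints. Indeed, $u_2=R_2$ at the start and $x_1\le\sqrt2$ at the end. Suppose the claim holds for $i$. At the chosen points, (12) gives $u_{i+1}\ge R_{i+1}-D$. Between any two consecutive ones there is a zero of $u_i$, where $u_{i+1}\le D-R_{i+1}$. This proves the claim for $i+1$.

An affine function is monotone on each segment, so the curve has at least $2^{i-2}=2^{n-1}/R_i$ segments. If $R_2>D$, choose the largest $i$ with $R_i>D$. Then $R_i\le2D\le9/\sqrt\gamma$, and the result follows. If $R_2\le D$, the asserted bound is less than one. □

This problem has polynomial input length. Hence no straight-step method that stays near the path $\omega(t)$ in the above sense can be polynomial in the input length for all starting points admitted in [6]. The theorem does not cover methods that first increase the small products substantially in order to recenter.

## 4. Analysis of the algorithm

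The analysis in [6] uses the assertion that the scaled matrix $\overline M=W^{-1/2}DMDW^{1/2}$ is a $P_*(\kappa')$-matrix for all $t$. Here $W=\operatorname{diag}\omega(t)$ and $D=\operatorname{diag}\sqrt{x/s}$. For mixed weights, this assertion can fail.

Take Murty's matrix of order 2, $\omega=(1,0)^T$, $c=2e$ and $u=W^{-1/2}D^{-1}(1,-1)^T$. Then

$$u(\overline Mu)=\left(\frac1{1+t},\,-\frac1{2t}\right)^T,$$

so no fixed $\kappa'$ works as $t\to0$. We therefore give an independent analysis. It combines the neighborhood of [1] with a weighted norm of the kind used in target-following methods [19].

**Theorem 3.** *Let $\omega\ge0$, $c>\omega$ and*

$$0<\theta\le\bar\theta:=\frac1{2+(6+8\kappa)\Gamma}.$$

*Then Algorithm 1 is well defined, and its iterates are strictly feasible and form a $3/(4\rho)$-path. They satisfy*

$$\|x^{k+1}s^{k+1}-\omega\|\le2\|c\|(1-\theta)^k.$$

*In particular, for $\theta=\bar\theta$ and $\varepsilon\le\|c\|$, the algorithm stops after $O\big((1+(1+\kappa)\Gamma)\log(2\|c\|/\varepsilon)\big)$ iterations.*

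**Proof.** Put $\alpha=1/(12+16\kappa)$. We show that a step with target $\omega(t)$ produces a strictly feasible point with

$$\|xs-\omega(t)\|\le\alpha\mu t. \tag{13}$$

The first step is zero, so (13) holds for $t=1$.

Assume (13), and put $t_+=(1-\theta)t$, $w=\omega(t_+)$ and $g=(xs-w)/\sqrt w$. We have $w\ge t_+c$ and $\omega(t)-w=\theta t(c-\omega)$. Therefore

$$\|g\|\le\frac{\alpha+\theta\Gamma}{1-\theta}\sqrt{\mu t_+}\le3\alpha\sqrt{\mu t_+},$$

where the last inequality uses $1/\theta\ge3/2+\Gamma/(2\alpha)$. Hence $|v_i^2-1|\le3\alpha\le1/4$, and the direction is defined.

The function $f(y)=y/((2y-1)(y+1))$ decreases on $(1/2,\infty)$, and $f(\sqrt3/2)<2/3$. Thus

$$S:=\sum_i\frac{w_iv_i^2(1-v_i)^2}{(2v_i-1)^2}=\sum_ig_i^2f(v_i)^2\le4\alpha^2\mu t_+.$$

Since $\Delta x_i\Delta s_i\le(s_i\Delta x_i+x_i\Delta s_i)^2/(4x_is_i)$, (2) and (4) give $\|\Delta x\Delta s\|_1\le(2+4\kappa)S$. For $\lambda\in[0,1]$,

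$$(x+\lambda\Delta x)(s+\lambda\Delta s)=(1-\lambda)xs+\lambda(w+h_\lambda),\qquad h_\lambda=\frac{w(v-e)^2}{2v-e}+\lambda\Delta x\Delta s.$$

Using $2v_i-1\le v_i^2$, we get $\|h_\lambda\|\le(3+4\kappa)S\le\alpha\mu t_+$. All products stay positive along the step, so the whole segment is strictly feasible.

Because $\omega(\cdot)$ is affine, the point with parameter $\lambda$ satisfies (13) with $(1-\lambda)t+\lambda t_+$ in place of $t$. This completes the induction. By (5) with $a=1/12$, the segment lies in $\mathcal N(3/(4\rho))$. Finally, (13) gives $\|xs-\omega\|\le2\|c\|t$. □

Theorem 3 covers the parameter chosen in [6], namely

$$\theta_{\min}=\frac{4-\sqrt2}{6+5\sqrt2\,\beta+8\beta\sqrt{1+G^2}},\qquad G=1+4\kappa'.$$

Indeed, $\Gamma\le\sqrt\rho\,\beta$ and $G\ge(1+4\kappa)\rho$. Moreover,

$$(6+8\kappa)\sqrt\rho\le3+3G\le2.5+3.05\sqrt{1+G^2}.$$

These inequalities give $\theta_{\min}\le\bar\theta$. So the algorithm of [6] does converge with its stated parameter for mixed weights.

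## 5. Complexity of identifying the optimal partition

In this section, the entries of $M$, $q$ and $\omega$ are integers of modulus at most $H\ge2$. Rational data reduce to this case after multiplication by a common denominator. Put

$$L=n\log(nH)+\log(1+\kappa).$$

All implied constants are absolute. We use two standard facts about linear systems [20, Chapter 10].

**(F1)** Consider a linear system in $O(n)$ variables with integer data bounded by $H$. Its subdeterminants have modulus $2^{O(L)}$. Hence the nonzero coordinates of its vertices have modulus between $2^{-O(L)}$ and $2^{O(L)}$.

**(F2)** (Hoffman's bound, in the form of [20, Theorem 10.5].) Let $P\ne\emptyset$ be obtained from $\mathcal F$ by fixing some coordinates at arbitrary real values. If $z\in\mathcal F$ misses each of these values by at most $\delta$, then $\operatorname{dist}_\infty(z,P)\le2^{O(L)}\delta$.

Apply (F1) to $\max\{\lambda:z\in\mathcal F,\ z\ge\lambda e,\ 0\le\lambda\le1\}$. This gives a point of $\mathcal F^0$ with all coordinates between $2^{-O(L)}$ and $2^{O(L)}$. By (6), there is then a number $U\ge1$ with $U=2^{O(L)}$ such that

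$$\|z\|_\infty\le U\qquad\text{for all }z\in\mathcal F\text{ with }r(z)\le1. \tag{14}$$

We first show that problem (9) has the largest possible growth rate in $p$. The proof combines $2^p$ complementary bases into one eigenvalue problem. Singular bases are handled by a perturbation in the spirit of Canny [21].

**Theorem 4.** *One has $\log(1/\sigma)=O(2^pL)$.*

**Proof.** Fix $j\in B\cup N$. The number $\sigma_j$ is a coordinate of a vertex of $\mathcal F^*$. By the description of $\mathcal F^*$ in Section 2.2 and Cramer's rule, $\sigma_j=\ell(z^*)/d$. Here $d$ is a nonzero integer, and $\ell$ is an integer affine form in the coordinates indexed by $J_+$. Both $d$ and the coefficients of $\ell$ have modulus $2^{O(L)}$.

The value $\ell^*=\ell(z^*)\ne0$ is the same at every solution. It suffices to prove $|\ell^*|\ge2^{-O(2^pL)}$.

For $0<\lambda\le1$, the matrix $M+\lambda I$ is a $P_*(\kappa)$-matrix. The problem with this matrix has the strictly feasible point $(x^0,s^0+\lambda x^0)$, so it has a solution $z(\lambda)$. By (6), these solutions are uniformly bounded. Choose a sequence $\lambda\to0$ along which $z(\lambda)$ converges and

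$$T=\{i\in J_0:x_i(\lambda)>0\}$$

is constant. The limit belongs to $\mathcal F^*$, so $\ell(z(\lambda))\to\ell^*$. Write $z=z(\lambda)$.

For each $S\subseteq J_+$, regard $x_i$ for $i\in S\cup T$ and $s_i$ for $i\notin S\cup T$ as the basic variables of $s=(M+\lambda I)x+q$. Up to sign, the basis determinant is the principal minor $D_S(\lambda)$ of $M+\lambda I$ on $S\cup T$. This is a monic polynomial. The nonbasic variables with index in $J_0$ vanish at $z$. Cramer's rule therefore gives

$$D_S(\lambda)\,\ell(z)=a_S(\lambda)+\sum_{i\in S}a_{S,i}(\lambda)\,s_i+\sum_{i\in J_+\setminus S}a_{S,i}(\lambda)\,x_i. \tag{15}$$

Define the *length* of a polynomial as the sum of the moduli of its coefficients. The length of a determinant is at most the product of the row sums of the lengths of its entries. Hence $D_S$, $a_S$ and $a_{S,i}$ are integer polynomials of length $2^{O(L)}$.

Put $m_S=\prod_{i\in S}x_i$, with $m_\emptyset=1$. Then

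$$s_im_S=\omega_im_{S\setminus\{i\}}\quad(i\in S),\qquad x_im_S=m_{S\cup\{i\}}\quad(i\in J_+\setminus S).$$

Multiplying (15) by $m_S$ for each $S$ gives a linear system of order $2^p$,

$$\big(\ell(z)D(\lambda)-A(\lambda)\big)m=0,\qquad D=\operatorname{diag}(D_S).$$

Each row of $A$ has at most $p+1$ nonzero entries, all integer polynomials of length $2^{O(L)}$. Let

$$P(y,\lambda)=\det\big(yD(\lambda)-A(\lambda)\big).$$

This integer polynomial has length $2^{O(2^pL)}$. It is nonzero, because its leading coefficient in $y$ is $\prod_SD_S$. Since $m\ne0$, we have $P(\ell(z(\lambda)),\lambda)=0$ along the sequence.

Divide $P$ by the largest power of $\lambda$ that divides it, and let $\lambda\to0$. We find that $\ell^*$ is a root of a nonzero integer polynomial $P_0$ of length $2^{O(2^pL)}$. The lowest nonzero coefficient of $P_0$ has modulus at least 1. Hence every nonzero root has modulus at least the reciprocal of the length. □

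Square-root error bounds are classical for monotone LCP [22]. For mixed weights, an argument based on (7) would put $1/\sigma$ into the constant, and this can be doubly exponential. The next theorem avoids that loss.

**Theorem 5.** *There is a number $E\ge1$ with $E=2^{O(L)}$ such that*

$$\operatorname{dist}_\infty(z,\mathcal F^*)\le E\sqrt{r(z)}\qquad\text{for all }z\in\mathcal F\text{ with }r(z)\le1.$$

**Proof.** Fix $z^*\in\mathcal F^*$ and put $r=r(z)$. For any nonempty set of coordinates, minimizing their maximum over $\mathcal F$ is a linear program. By (F1), there is $\eta=2^{-O(L)}\le1$, independent of the set, such that the optimal value is either zero or greater than $\eta$. Consequently, some $\bar z\in\mathcal F$ vanishes on every coordinate at which $z^*$ is at most $\eta$.

Let $\delta=2\nu U\sqrt r/\eta$. Let $Z$ be the set of coordinates on which $z$ and $z^*$ differ by at most $\delta$. By Lemma 1 and (14), $Z$ contains:

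1. at least one coordinate of each pair $(x_i,s_i)$;
2. both coordinates when $i\in J_+$;
3. for $i\in J_0$, the coordinate $s_i$ if $x_i^*>\eta$, and the coordinate $x_i$ if $s_i^*>\eta$.

By (F2), some $z'\in\mathcal F$ agrees with $z^*$ on $Z$ and satisfies $\|z-z'\|_\infty\le2^{O(L)}\delta$. We show that $z'$ is a solution.

Put $u=x'-x^*$ and $\bar u=x^*-\bar x$. Property 1 gives $u(Mu)=0$, so

$$d:=x's'-\omega=x^*(Mu)+s^*u.$$

By property 2, $d$ vanishes on $J_+$. On $J_0$ it equals $x's'$, so $d\ge0$.

If $(Mu)_i\ne0$, properties 2 and 3 give $x_i^*\le\eta$, and hence $x_i^*=\bar u_i$. Likewise, $u_i\ne0$ implies $s_i^*=(M\bar u)_i$. Thus $d=\bar u(Mu)+u(M\bar u)$, and

$$(\bar u-\lambda u)\big(M(\bar u-\lambda u)\big)=\bar u(M\bar u)-\lambda d.$$

As $\lambda\to+\infty$, the positive entries of this vector stay bounded. By (2), the whole vector stays bounded. Hence $d=0$. □

The exponent $1/2$ cannot be increased with a constant of this size, even under strict complementarity. The central path of (9) from $(e,5e)$ lies in $\mathcal N(1)$. For $p\ge4$, its point with $r=2^{-2^p}$ has $x_n\ge\sqrt{r/2}$, while $x_n^*=0$. A bound $Cr^{1/2+a}$ with $a>0$ therefore requires $C\ge2^{a2^p}/\sqrt2$.

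The next theorem shows that $\log(1/\sigma)$ governs the number of steps on individual problems.

**Theorem 6.** *Let $0<\gamma\le1$ and $r_*=\big(\gamma\sigma/(2\nu^2E)\big)^4$.*

*(a) Every $z\in\mathcal N(\gamma)$ with $0<r(z)\le r_*$ reveals the partition.*

*(b) If the problem is strictly complementary, every such $z$ is joined to a solution by a segment in $\mathcal N(\gamma/3)$.*

*(c) If $\sigma_j\ge1$ for some $j\in B\cup N$, then every $\gamma$-path from a point of residual at least $1$ to a solution has*

$$\Omega\left(\frac{\log(1/\sigma)}{L+\log(1/\gamma)}\right)$$

*segments.*

**Proof.** Write $r=r(z)$.

(a) By Theorem 5, every coordinate that vanishes on $\mathcal F^*$ is at most $E\sqrt r\le r^{1/4}$. For $i\in B$, (7) gives $x_i\ge\gamma r/s_i\ge\gamma\sigma/\nu>r^{1/4}$. The case $i\in N$ is symmetric.

(b) Choose $z^*\in\mathcal F^*$ within distance $E\sqrt r$ of $z$, and put $\pi=(x-x^*)(s-s^*)$. For $i\in J_0=B\cup N$, (7) gives $\pi_i\le\nu Er^{3/2}/\sigma$. By Lemma 1(c), the same bound holds on $J_+$. Hence (2) yields

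$$\|\pi\|_1\le\nu^2Er^{3/2}/\sigma\le\gamma r/2.$$

At the point $z^*+\lambda(z-z^*)$, the vector of products is

$$\omega+\lambda(xs-\omega)-\lambda(1-\lambda)\pi.$$

The residual there is at most $3\lambda r/2$, and the products on $J_0$ are at least $\lambda\gamma r/2$.

(c) We may assume that $\sigma<1$ and, by symmetry, that $j\in N$. Choose $i$ with $\sigma_i=\sigma$. Let $z\in\mathcal N(\gamma)$ have $\sigma^2\le r\le1$. By (7) and (14),

$$\gamma r/U\le x_j\le\nu r.$$

By Theorem 5, $x_i,s_i\le\sigma+E\sqrt r\le2E\sqrt r$. Therefore $x_i\ge\gamma\sqrt r/(2E)$.

Lemma 2 now applies on $[\sigma^2,1]$ with $a=x_j/\nu$, $b=x_i/(2E)$ and $Q=2^{O(L)}/\gamma^2$. Reaching residual zero in $k$ steps requires $(2Q)^{-4k}\le\sigma^2$. □

**Corollary 1.** *Let $J_0\ne\emptyset$. Run Algorithm 1 with $\theta=\bar\theta$ and without its stopping test. After*

$$O\Big((1+\kappa)\,\Gamma\,\big(2^pL+\log(\rho+\max c)\big)\Big)$$

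*iterations, every iterate reveals the partition. If the problem is strictly complementary, there is a $1/(4\rho)$-path with this many segments from the starting point to an exact solution.*

**Proof.** The iterates are strictly feasible and $J_0\ne\emptyset$, so their residuals are positive. Combine Theorems 3 and 4 with Theorem 6(a,b), taking $\gamma=3/(4\rho)$. □

The statement about the last segment asserts existence only, since its endpoint may be irrational. For $p=0$, Corollary 1 gives polynomial identification from a well-centered start, in agreement with [9].

For problem (9) and fixed $\gamma\le1/4$, the least number of segments in a $\gamma$-path from $(e,5e)$ to the solution lies between

$$\Omega(2^p)\qquad\text{and}\qquad O(2^p\,n^{3/2}\log n).$$

Thus the base 2 can be improved in neither Theorem 1 nor Corollary 1.

Finally, consider matrices of the form

$$M=\begin{pmatrix}O&-A^T\\A&O\end{pmatrix}. \tag{16}$$

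In this case (1) is the optimality system of a linear program with weighted logarithmic terms in its objective [2].

**Corollary 2.** *For each $m\ge3$, there is a problem of the form (16) with $n=2m+1$, entries of $A$ in $\{0,\pm1\}$, $\|q\|_\infty\le m$, weights in $\{0,1\}$ and a unique, strictly complementary solution, with the following property. Every $\gamma$-path from a point of residual at least $1$ to the solution has*

$$\Omega\left(\frac{2^m}{m\log m+\log(1/\gamma)}\right)$$

*segments.*

**Proof.** Let $K$ be the $m\times m$ matrix with $K_{ij}=\operatorname{sign}(i-j)$. Put $b=e-Ke$ and $\omega'=(1,\dots,1,0)^T\in\mathbb R^m$. Let $A$ be $K$ with a zero column appended, and take $q=(b,1,b)$ and $\omega=(\omega',0,\omega')$. The pair $(e,e)$ is strictly feasible.

Given $y_0\in[0,1]$, define

$$y_i=\sqrt{1+y_{i-1}^2}-1\quad(1\le i<m),\qquad y_m=y_{m-1}-1.$$

By continuity, some $y_0\in(0,1)$ satisfies $y_0+y_m=0$. Put

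$$x_i'=1+y_i-y_{i-1},\qquad s_i'=1+y_i+y_{i-1}\qquad(1\le i\le m).$$

These vectors are nonnegative and satisfy $x's'=\omega'$. Telescoping gives

$$(K(x'-e))_i=(y_{i-1}-y_0)-(y_m-y_i)=s_i'-1.$$

Hence $x=(x',0,x')$ and $s=(s',1,s')$ solve the problem.

As in Lemma 3, $0<s_m'=2y_{m-1}\le4\cdot2^{-2^{m-1}}$. Therefore $N=J_0$, and the solution is unique by Section 2.2. The middle index $j$ has $\sigma_j=1$, while $\log(1/\sigma)\ge2^{m-1}-2$. Apply Theorem 6(c) with $L=O(m\log m)$. □

## 6. Conclusions

Mixed weights change what path following can achieve in polynomially many steps. For integer data, with $\kappa$ and $\Gamma$ polynomially bounded, the full-Newton step algorithm comes within distance $\varepsilon$ of the solution set after a number of iterations polynomial in the input length and $\log(1/\varepsilon)$. Reliable identification of the optimal partition takes $2^p$ iterations in the worst case, up to polynomial factors. No choice of straight steps inside the wide neighborhood avoids this.

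We also reduced the leading factor in the bound of [6] to $1+(1+\kappa)\Gamma$, and showed that its order in $\Gamma$ is optimal for straight-step methods that stay near the path. The two lower bounds concern the two factors separately. We do not claim that their product is necessary, or that the dependence on $\kappa$ is optimal.
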